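# THE WORST-CASE RATE OF A DIAGONAL PRP CONJUGATE GRADIENT LIKE METHOD UNDER THE WOLFE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammad, Sulaiman and Mamat introduced two diagonal conjugate gradient like methods, DPRP and DLS, and stated that both converge R-linearly on strongly convex functions under the Wolfe line search. We show that their rates differ. Assume that the parameters guarantee sufficient descent and that the sufficient decrease constant is below $1/2$. On smooth strongly convex functions DLS is R-linear, whereas the worst-case error of DPRP after $k$ iterations is $\exp(-\Theta(\sqrt k))$. The lower bound is attained on a quadratic in two variables, from a suitable starting point and with suitable strong Wolfe steps, however small the line search tolerance. If the correction parameter $t$ exceeds $1$ and the two safeguards are distinct, it is attained even when the diagonal matrix is the exact inverse Hessian. When the product of $t$ and the upper safeguard is large, our bounds are also sharp in the condition number and on smooth convex functions.

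*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C52, 90C60.

*Key words and phrases.* Conjugate gradient methods, Wolfe line search, restart, convergence rate, worst-case complexity.

## 1. Introduction

This paper determines the worst-case convergence rate of a diagonal conjugate gradient (CG) like method. The Polak–Ribière–Polyak (PRP) [12, 13] and Liu–Storey (LS) [8] parameters coincide under exact line search and are usually treated as close relatives [6]. Dong et al. [4] added a quadratic correction to such parameters that enforces sufficient descent. Mohammad, Sulaiman and Mamat [10] combined this correction with a diagonal secant matrix and a restart test, obtaining the methods DPRP and DLS. They analyze the two together. We ask whether the choice between them affects the order of convergence.

Theorem 4.3 of [10] asserts R-linear convergence of both methods. Its proof uses a bound $\|d_k\|\le\varpi\|g_k\|$ on the search directions. That bound, [10, Lemma 2.4], assumes that the gradients stay away from zero, so it is unavailable along a convergent run. We show that the assertion is true for DLS and false for DPRP, and we find the rate that replaces it.

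Gilbert and Nocedal [5] proved global convergence of the nonnegative PRP method under the Wolfe and sufficient descent conditions. Das Gupta et al. [3] obtained a worst-case linear rate for PRP with exact line search. Complexity bounds for restarted CG methods appear in [1] and, recently, in [9]. In [9], a constant bound on the relative size of the momentum keeps $\|d_k\|/\|g_k\|$ bounded. The threshold of [10] instead tends to infinity near a solution, and these results do not determine its effect.

Our examples exploit the freedom in choosing a Wolfe step, as do the quasi-Newton counterexamples in [2, 7]. They contain long stretches of tiny steps, reminiscent of the jamming of the Fletcher–Reeves method described by Powell [14]. Here the cause is the descent correction itself.

Let $\kappa$ be the condition number and $\varepsilon$ the target accuracy in function value. The upper bounds below assume the Wolfe conditions and the descent condition $4t\ell>1$, where $\ell\le u$ are the safeguards. The lower bounds assume a sufficient decrease constant $\delta_1<1/2$, and use selected starting points and strong Wolfe steps. The contributions are the following.

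- As $\varepsilon\to0$, DPRP needs $O(\kappa\log^2(1/\varepsilon))$ iterations on smooth strongly convex functions, and DLS needs $O(\kappa\log(2\kappa)\log(1/\varepsilon))$. On smooth convex functions with bounded level set, DPRP needs $O(\varepsilon^{-1}\log(1/\varepsilon))$.
- For every choice of the parameters, DPRP can need $\Omega(\log^2(1/\varepsilon))$ iterations on a fixed planar quadratic. If $t>1$ and $\ell<u$, this happens with exact inverse Hessian scaling and $\kappa$ arbitrarily close to $1$.
- If $tu$ exceeds a constant depending only on the line search parameters, the factor $\kappa$ and the convex bound for DPRP are sharp too.
- The bounds extend to nonincreasing restart thresholds. DPRP is guaranteed to be R-linear exactly when the threshold is bounded.

Section 2 describes the methods. Sections 3 and 4 prove the upper bounds for convex and strongly convex functions, and Section 5 proves the lower bounds. The norm $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The letters $c,C$ denote positive constants that may change between occurrences, and $X\asymp Y$ means $cY\le X\le CY$.

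## 2. Algorithm

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Fix $0<\ell\le1\le u$ and $t>0$. The $i$th entry of the diagonal matrix $Q_k$ is the projection of $s_{k-1}^i/y_{k-1}^i$ onto $[\ell,u]$, or $1$ if $y_{k-1}^i=0$. The directions are

$$d_0=-g_0,\qquad d_k=-Q_kg_k+\bar\beta_kd_{k-1},\tag{1}$$

where

$$\bar\beta_k=\max\{0,\beta_k(1-tz_k)\},\qquad z_k=\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2},\tag{2}$$

and

$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}\quad\text{(DPRP)},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}\quad\text{(DLS)}.$$

Let $\Phi:(0,\infty)\to(0,\infty)$ be nonincreasing. The method restarts when

$$\frac{|g_k^Ty_{k-1}|\,\|d_{k-1}\|}{\|g_k\|\,\|g_{k-1}\|^2}\ge\Phi(\|g_{k-1}\|).\tag{3}$$

The test of [10] is the case $\Phi(r)=\eta/r^2$ with $\eta>0$.

> **Algorithm 1.** Given $x_0$, set $k=0$.
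>
> *Step 1.* Stop if $g_k=0$.
>
> *Step 2.* Compute $d_k$ from (1)–(2), replacing $\bar\beta_k$ by $0$ if $k\ge1$ and (3) holds.
>
> *Step 3.* Choose a steplength $\alpha_k>0$ and set $x_{k+1}=x_k+\alpha_kd_k$.
>
> *Step 4.* Increase $k$ by one and go to Step 1.

We use the quantities

$$\theta_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad D_k=\frac{\|d_k\|}{\|g_k\|},\qquad \omega_k=\frac{\theta_k}{D_k},$$

$$r_k=\frac{\|y_k\|}{\|g_k\|},\qquad \sigma_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad b_k=\frac{|\beta_k|\,\|d_{k-1}\|}{\|g_k\|}.$$

Thus $\omega_k$ is the cosine of the angle between $d_k$ and $-g_k$. For DPRP, the left side of (3) equals $b_k$, and

$$b_{k+1}\le r_kD_k,\qquad z_{k+1}=-\sigma_k\theta_k\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}.\tag{4}$$

For DLS, both right sides in (4) are divided by $\theta_k$.

**Lemma 2.1.** *For both methods, $\theta_k\ge\theta_*:=\ell-1/(4t)$. For $k\ge1$ the following hold.*

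1. *If $\bar\beta_k>0$, then $\theta_k=g_k^TQ_kg_k/\|g_k\|^2+z_k(tz_k-1)$.*
2. *$D_k\le u+b_k(1+t|z_k|)\le u+b_k+tb_k^2$.*
3. *If $\bar\beta_k=0$ or $g_k^Td_{k-1}\ge0$, then $\theta_k\le u$ and $D_k\le u+b_k$.*

*Proof.* Part 1 follows by substituting (2) in (1). Since $z(tz-1)\ge-1/(4t)$, it gives $\theta_k\ge\theta_*$. This inequality is clear if $k=0$ or $\bar\beta_k=0$. Part 2 follows from the triangle inequality and $|z_k|\le b_k$. In part 3 we have $\bar\beta_kg_k^Td_{k-1}\ge0$ and $\bar\beta_k\le|\beta_k|$. □

**Remark 2.2.** The condition $t>u/4$ in [10] arises because the proof of Lemma 2.1 there uses the entries of $Q_k^{-1}$. For (1), the corresponding condition is $4t\ell>1$. The two agree when $\ell=1/u$, and our lower bounds require neither.

Sections 3 and 4 use the following suppositions.

**Supposition 2.3.** The function $f$ is convex, its gradient is $L$-Lipschitz on $\mathbb R^n$, and $\mathcal U=\{x:f(x)\le f(x_0)\}$ is bounded.

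**Supposition 2.4.** The parameters satisfy $4t\ell>1$, so that $\theta_*>0$.

## 3. Convergence results

The steplengths satisfy the Wolfe conditions [15]

$$f(x_{k+1})-f(x_k)\le\delta_1g_k^Ts_k,\qquad \sigma_k\le\delta_2,\tag{5}$$

where $0<\delta_1\le\delta_2<1$. The strong Wolfe conditions require also $\sigma_k\ge-\delta_2$. In this section and the next, constants depend only on $\ell,u,t,\delta_1,\delta_2$.

Let $x^*$ be a minimizer, let $E_k=f(x_k)-f(x^*)$, and let $N(\varepsilon)$ be the number of indices with $E_k>\varepsilon$. Define

$$\Psi(r)=\log(2+\Phi(r)),\qquad I(r',r'')=\int_{r'}^{r''}\Psi(r)\,\frac{dr}{r}.$$

**Lemma 3.1.** *Under Suppositions 2.3–2.4, every Wolfe step satisfies*

$$E_k-E_{k+1}\ge\frac{\delta_1(1-\delta_2)}{2L}\max\{\omega_k,r_k\}^2\|g_k\|^2.$$

*Proof.* By (5), $(1-\delta_2)|g_k^Ts_k|\le y_k^Ts_k\le L\|s_k\|^2$. Since $|g_k^Ts_k|=\omega_k\|g_k\|\|s_k\|$, we obtain the classical estimate

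$$|g_k^Ts_k|\ge(1-\delta_2)\omega_k^2\|g_k\|^2/L.$$

The standard inequality for smooth convex functions [11, Theorem 2.1.5] gives

$$\frac{\|y_k\|^2}{2L}\le f(x_{k+1})-f(x_k)-g_k^Ts_k\le|g_k^Ts_k|.$$

Now use $E_k-E_{k+1}\ge\delta_1|g_k^Ts_k|$. □

Choose $\bar\theta>2u$ large, and then $\epsilon_0\in(0,1/4]$ small, so that

$$\rho_0:=\frac{\delta_2\bar\theta}{(1-\epsilon_0)(\bar\theta-2u)}<1,\qquad 2\epsilon_0\bar\theta\le\min\{1/t,u/2\},\qquad 4u\epsilon_0\le\theta_*.\tag{6}$$

Call step $k$ *idle* if $\max\{\omega_k,r_k\}\le\epsilon_0$. Every other step lowers $f$ by at least $c\|g_k\|^2/L$. At an idle step,

$$\|g_{k+1}\|\ge(1-\epsilon_0)\|g_k\|,\qquad D_k\ge\theta_*/\epsilon_0\ge4u.\tag{7}$$

**Lemma 3.2.** *Under Suppositions 2.3–2.4 and (5), DPRP takes at most $C\Psi(r)$ consecutive idle steps with $\|g_k\|\ge r$.*

*Proof.* Let step $k$ be idle. We establish two implications.

*(i) If $\theta_k\le\bar\theta$, then $\theta_{k+1}\le\bar\theta$ and $D_{k+1}\le\frac34D_k$.*

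If $\sigma_k>0$, then (4) and (7) give $|z_{k+1}|\le2\epsilon_0\bar\theta$. By (6) and Lemma 2.1,

$$\theta_{k+1}\le u+2|z_{k+1}|\le2u,\qquad D_{k+1}\le u+2\epsilon_0D_k\le\tfrac34D_k.$$

If $\sigma_k\le0$, the same conclusions follow from part 3 of Lemma 2.1.

*(ii) If $\theta_{k+1}>\bar\theta$, then $\omega_{k+1}\le\rho_0\omega_k$.*

By part 3 of Lemma 2.1, $\bar\beta_{k+1}>0$ and $\sigma_k>0$. Put

$$\hat\omega=\frac{-g_{k+1}^Td_k}{\|g_{k+1}\|\|d_k\|},\qquad\text{so that}\qquad 0<\hat\omega\le\min\Big\{1,\frac{\delta_2\omega_k}{1-\epsilon_0}\Big\}.$$

By (1), $\hat\omega\,\bar\beta_{k+1}\|d_k\|/\|g_{k+1}\|\ge\theta_{k+1}-u$. Hence

$$D_{k+1}\ge\frac{\theta_{k+1}-u}{\hat\omega}-u\ge\frac{\theta_{k+1}-2u}{\hat\omega}.$$

It follows that $\omega_{k+1}\le\hat\omega\bar\theta/(\bar\theta-2u)\le\rho_0\omega_k$.

Now let steps $i,\dots,j$ be idle, with gradient norms at least $r$. The restart test and Lemma 2.1 give

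$$\theta_*\le D_k\le\bar D:=u+\Phi(r)+t\Phi(r)^2,\qquad i<k\le j+1.$$

By (i), the indices $k\in\{i+1,\dots,j\}$ with $\theta_k>\bar\theta$ form an initial segment. Let it have $n_1$ elements, and let $n_2=j-i-n_1$. Then (ii) gives $\theta_*/\bar D\le\rho_0^{n_1}$, and (i) gives $\theta_*\le(3/4)^{n_2}\bar D$. Therefore $1+n_1+n_2\le C\Psi(r)$. □

**Theorem 3.3.** *Let Suppositions 2.3–2.4 hold, and put $\Delta=\max_{x\in\mathcal U}\|x-x^*\|$. For $0<\varepsilon<E_0$, DPRP with the Wolfe line search satisfies*

$$N(\varepsilon)\le C\,\frac{L\Delta^2}{\varepsilon}\,\Psi\Big(\frac{\varepsilon}{2\Delta}\Big).$$

*Proof.* The indices with $E/2<E_k\le E$ are consecutive. Suppose that $\|g_k\|\ge r$ at all of them. At most $CLE/r^2$ of these steps are not idle, so Lemma 3.2 gives

$$\#\{k:E/2<E_k\le E\}\le C(1+LE/r^2)\Psi(r).\tag{8}$$

Convexity gives $E_k\le\Delta\|g_k\|$, so we may take $r=E/(2\Delta)$. Sum (8) over the levels $E=2^{-j}E_0>\varepsilon$, using $E_0\le L\Delta^2/2$. □

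## 4. Convergence rate

In this section $f$ is also $\mu$-strongly convex, and $\kappa=L/\mu$.

**Theorem 4.1.** *Let Suppositions 2.3–2.4 and (5) hold, let $f$ be $\mu$-strongly convex, and let $0<\varepsilon<E_0$. Then*

$$N(\varepsilon)\le C\kappa\,I\big(\sqrt{\mu\varepsilon/2},\sqrt{\mu E_0}\big)\qquad\text{for DPRP},\tag{9}$$

$$N(\varepsilon)\le C\kappa\log(2\kappa)\log(2E_0/\varepsilon)\qquad\text{for DLS}.\tag{10}$$

*In particular, DLS converges R-linearly.*

*Proof.* Since $\|g_k\|^2\ge2\mu E_k$, we may take $r=\sqrt{\mu E}$ in (8). Monotonicity of $\Psi$ gives $\Psi(\sqrt{\mu E})\le C\,I(\sqrt{\mu E/2},\sqrt{\mu E})$. Summing over the levels proves (9).

Strong convexity and the decrease of $f$ give $\frac\mu2\|s_k\|^2\le|g_k^Ts_k|$, whence

$$r_k\le2\kappa\omega_k.\tag{11}$$

For DLS this implies $b_{k+1}\le r_k/\omega_k\le2\kappa$, so $D_k\le u+2\kappa+4t\kappa^2$ for all $k$.

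At an idle DLS step, either $\sigma_k\le0$ or $|z_{k+1}|\le2\epsilon_0\le1/t$. In both cases Lemma 2.1, (6) and (7) give

$$D_{k+1}\le u+2\epsilon_0D_k/\theta_*\le\tfrac34D_k.$$

There are therefore at most $C\log(2\kappa)$ consecutive idle steps. Thus (8) holds with $\log(2\kappa)$ in place of $\Psi(r)$, and (10) follows. □

**Remark 4.2.** If $\sigma_k\le0$ for all $k$, as with exact line search, then $\theta_k\le u$. By (4) and (11), DPRP then has $b_{k+1}\le2\kappa u$, so it is R-linear by Lemmas 2.1 and 3.1. Slow convergence needs steps that stop short of the line minimizer. After such a step, (4) and Lemma 2.1 allow $\theta_{k+1}$ to be of order $\theta_k^2$. The LS denominator cancels this feedback.

## 5. Worst-case examples

In this section $\delta_1<1/2$, the parameter $t>0$ is arbitrary, and

$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(\lambda_1,\lambda_2),\qquad \mu=\min\{\lambda_1,\lambda_2\}>0.$$

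A step along a descent direction is determined by its slope ratio $\sigma<1$, and it changes $f$ by $\frac12(1+\sigma)\alpha g^Td$. Call the step *admissible* if

$$|\sigma|\le\delta:=\min\{1/8,\ \delta_2,\ 1-2\delta_1\}.$$

Admissible steps satisfy the strong Wolfe conditions.

If $d_{k-1}$ has no zero component, then $Q_k$ equals the fixed diagonal matrix $Q$ whose entries are the projections of $1/\lambda_i$ onto $[\ell,u]$. We first study the DPRP recursion with this matrix and without restarts. We then verify that the sequences constructed are runs of Algorithm 1. Primes denote the next iterate, and the subscripts $1,2$ on vectors now denote components.

For a positive diagonal matrix $S$, to be chosen, put

$$G=Sg,\qquad V=S^{-1}d,\qquad B=S^{-2},\qquad P=QB,\qquad\langle X,Y\rangle=X^TBY.$$

Let $H$ be a positive multiple of $SAS$. Then $g^Td=G^TV$ and $\|g\|^2=\langle G,G\rangle$, and a step moves $G$ along $HV$.

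A *state* is a pair $(G,V)$ with $G^TV<0$ and $G$ not parallel to $HV$. It has a unique representation

$$G=h(p-\tau a),\qquad v=\frac{V}{\|V\|},\qquad a=\frac{Hv}{v^THv},$$

where $h,\tau>0$ and $p$ is a unit vector orthogonal to $v$. Note that $\theta=h\tau\|V\|/\langle G,G\rangle$. The step with ratio $\sigma$ gives

$$G'=he,\qquad e=p-\xi a,\qquad\xi=\sigma\tau.$$

The new PRP parameter equals $h\zeta/\|V\|$, with $\zeta$ as below. Substitution in (1)–(2) yields

$$\zeta=(1-\sigma)\theta\langle e,a\rangle,\qquad z=-\frac{\xi\zeta}{\langle e,e\rangle},\qquad\Lambda=\max\Big\{0,\ \zeta+\frac{t\xi\zeta^2}{\langle e,e\rangle}\Big\},\tag{12}$$

$$V'=h(\Lambda v-Pe),\qquad\theta'=\frac{\xi\Lambda+e^TPe}{\langle e,e\rangle}.\tag{13}$$

These quantities are continuous in $\xi$. For $\xi\ne0$,

$$\Lambda=\max\{0,\ \langle e,e\rangle z(tz-1)/\xi\}.\tag{14}$$

Call a state *$K$-regular* if $\|B\|,\|H\|\le K$ and each of $v^THv$, $\langle a,a\rangle$, $\langle p,p\rangle$ is at least $1/K$. Define

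$$\gamma=\langle p,a\rangle,\quad\phi(\xi)=\xi(|\gamma|+\xi),\quad m=\min\{\tau,1\},\quad w=t\theta\phi(m)^2,\quad\Pi=1+t\|P\|.$$

We call $w$ the *energy*. The next lemma shows that a state of large energy can stall for any number of steps, while its direction grows at most geometrically.

**Lemma 5.1.** *There are constants $C_0,C_1$, depending only on $K$ and $\delta$, with the following property. From any $K$-regular state with $w^2\ge C_0\Pi$ one can take infinitely many admissible steps, each chosen freely from a nonempty open set on which $\Lambda>0$. The state reached after $N\ge1$ steps, marked by hats, satisfies:*

1. *$\hat\tau\le4^{-N}$ and $\|\hat v-v\|+\|\hat p-p\|+|\hat h/h-1|\le C_1\Pi/w^2\le1/2$;*
2. *$\|\hat V\|\le h(C_1w)^{5N}/(tm^5)$;*
3. *there is an interval of admissible next steps, with $|\xi|\le4^{-N}$, on which $\Lambda$ takes the values $0$ and $10\|P\|$.*

*Proof.* All constants here depend only on $K$ and $\delta$. Write $w_0,m_0$ for the initial values of $w,m$.

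Consider any $2K$-regular state. Choose $c_1\le\delta$ so that $\langle e,e\rangle\asymp1$ for $|\xi|\le c_1$, and put $\bar\xi=c_1m$. Steps with $|\xi|\le\bar\xi$ are admissible, and by (12) they satisfy

$$|z|\asymp\theta|\xi|\,\big|\gamma-\xi\langle a,a\rangle\big|.\tag{15}$$

Both $\gamma$ and $\bar\xi\langle a,a\rangle$ are fixed linear combinations of the values of $\gamma-\xi\langle a,a\rangle$ at $\bar\xi/2$ and $\bar\xi$. One of these two values therefore has modulus at least $c(|\gamma|+m)$. The same holds at $-\bar\xi/2$ and $-\bar\xi$. Hence there are $\xi_-<0<\xi_+$ in $[-\bar\xi,\bar\xi]$ with

$$t|z(\xi_\pm)|\ge c\,w/\phi(m),\qquad|\xi_\pm|\ge\bar\xi/2.\tag{16}$$

The continuous function $F(\xi)=t|z(\xi)|\phi(\xi)$ thus satisfies $F(0)=0$ and $F(\xi_+)\ge3c_2w$ for a constant $c_2>0$.

Suppose inductively that the current state is $2K$-regular and that $w_0\le w\le Cw_0^2$. Choose any $\xi\in(0,\xi_+)$ with

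$$c_2w_0<F(\xi)<2c_2w_0.$$

Then $t|z|\asymp w_0/\phi(\xi)$, which exceeds $2$ when $C_0$ is large. By (13) and (14),

$$\Lambda\asymp\frac{w_0^2}{t\xi\phi(\xi)^2},\qquad t\theta'\asymp\frac{w_0^2}{\phi(\xi)^2},\qquad\epsilon:=\frac{\|Pe\|}{\Lambda}\le\frac{C\Pi\xi}{w_0^2}.\tag{17}$$

It follows that $v'=v+O(\epsilon)$ and $a'=a+O(\epsilon)$. Decomposing $G'=he$ in the new frame gives

$$(h'/h)\tau'=-e^Tv'=\xi+O(\epsilon),\qquad(h'/h)p'=e-(e^Tv')a'=p+O(\epsilon).$$

Thus $h'/h-1$, $p'-p$, $\tau'-\xi$ and $\gamma'-\gamma$ are all $O(\epsilon)$. For large $C_0$ we obtain

$$\xi/2\le\tau'\le2\xi\le m/4,\qquad|\gamma'|+\tau'\asymp|\gamma|+\xi.$$

By (17), $w'\asymp w_0^2$, with constants independent of the preceding steps. In particular $w'\ge w_0$.

The successive values of $\xi$ have sum at most $1$. The accumulated changes of $v$, $a$, $p$ and $\log h$ are therefore $O(\Pi/w_0^2)$. For large $C_0$ this preserves $2K$-regularity, closes the induction, and proves part 1.

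By (15) and the inequality $\phi(\xi)\le(\xi/m)\phi(m)$,

$$c_2w_0<F(\xi)\le Ct\theta\phi(\xi)^2\le Cw(\xi/m)^2.$$

Hence $\xi\ge cm\,w_0^{-1/2}$. At the $N$th step this gives $\xi\ge m_0(cw_0^{-1/2})^N$. Part 2 follows from (17) and $\phi(\xi)\ge\xi^2$.

Finally, (16) gives $t|z(\xi_\pm)|\ge cw_0\ge2$ at every state reached. By (14), $\Lambda(\xi_-)=0$ and $\Lambda(\xi_+)\ge cw_0^2/t\ge10\|P\|$. This proves part 3. □

We now make the stalls recur, in each of three cases.

**(a)** $A=\operatorname{diag}(\nu^3,1)$, where $\nu>0$ is sufficiently small in terms of $t,u,\delta$.

**(b)** $\lambda_1\ne\lambda_2$, $\ \ell\le1/\lambda_i\le u$ for $i=1,2$, and $t>\max\{1,\lambda_1,\lambda_2\}$. Here $Q=A^{-1}$.

**(c)** $A=u^{-1}\operatorname{diag}(1/\kappa,1)$, with $\kappa\ge\kappa_0$ and $tu\ge t_0$. Here $\kappa_0$ is a large absolute constant, and $t_0$ is a large constant depending only on $\delta$.

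Define the *size* of a state as $R=\sqrt{\mu f(x)}$.

**Lemma 5.2.** *In each case there are constants $C_2\ge2$, $N_0\ge1$, $\rho\in(0,1)$ and a class of states, called loaded and invariant under positive scaling, with the following property. Given a loaded state of size $R$ and an integer $N\ge N_0$, some sequence of at least $N$ admissible steps leads to a loaded state of size at least $\rho R$. Along it no direction has a zero component, and*

$$R/C_2\le\|g\|\le C_2R,\qquad\|d\|\le C_2^NR.\tag{18}$$

*Moreover, some state with $d=-g$ leads to a loaded state in at most one admissible step, with the same properties for $N=N_0$. In case (c), $C_2$ and $N_0$ are independent of $\kappa$, and $\rho=e^{-C_2/\kappa}$.*

*Proof.* **Case (a).** Take $S=A^{-1/2}$ and $H=I$. Then $a=v$, $B=A$ and $P=\operatorname{diag}(u\nu^3,1)$. In this construction, implied constants are independent of $\nu$ and $N$.

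Put $\chi=v_2^2-v_1^2$. States with $|\chi|\le1/3$ are $4$-regular. They have $\gamma=(1-\nu^3)p_2v_2$, which is bounded away from zero in modulus. Call a state loaded if

$$|\chi|\le\tfrac14,\qquad\gamma>0,\qquad\tfrac12\le\theta\le2,\qquad\tfrac14\le\nu^2\tau\le1.$$

*A turning step.* Write $Pe=\Gamma_1v+\Gamma_2e$, so that $\Gamma_2=p^TPe$ and $\Gamma_1=v^TPe+\xi\Gamma_2$. Suppose that $|\chi|\le1/3$, $\gamma>0$ and $\xi=O(\nu)$. Then

$$\Gamma_1=\gamma+O(\nu),\qquad\Gamma_2=p_2^2+O(\nu),\qquad\tfrac13\le p_2^2\le\tfrac23.$$

If in addition

$$\Gamma_1-\Lambda=\nu^2,\tag{19}$$

then $V'=-h(\nu^2v+\Gamma_2e)$. Since $p'$ is orthogonal to $V'$ and $e^Tp'>0$, we have $v^Tp'<0$. Consequently

$$(v',p')=(-p,-v)+O(|\xi|+\nu^2),\qquad\tau'=\Gamma_2\|e\|^2\nu^{-2}-\xi,\qquad\theta'=1+O(\nu).$$

Thus $\chi'=-\chi+O(|\xi|+\nu^2)$, and the new state is loaded provided that $|\chi'|\le1/4$.

*The cycle.* From a loaded state choose $\xi$ so that $|e_2|=\nu$ and $e_2v_2\chi\ge0$. Then $\xi=(p_2-e_2)/v_2\asymp1$. The step is admissible because $\sigma=O(\nu^2)$.

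We have $\langle e,e\rangle\asymp\nu^2$ and $|\zeta|\asymp\nu$, so $\Lambda\asymp1$ by (12). Since $V'/h=\Lambda v-(0,e_2)+O(\nu^3)$, the frame changes by $O(\nu)$, and

$$\chi'=\chi-4v_1^2v_2e_2/\Lambda+O(\nu^2),\qquad\tau'\asymp1,\qquad\theta'\asymp\nu^{-2}.$$

Therefore $|\chi'|\le\max\{|\chi|-c\nu,C\nu\}\le1/4-c\nu$, and $w'\asymp\nu^{-2}$.

Next take $N$ steps from Lemma 5.1, with $N_0$ chosen so that $4^{-N_0}\le\nu^2$. They change the frame by $O(\nu^4)$. On the interval in part 3, $\Gamma_1-\Lambda$ takes a negative value and a value greater than $\nu^2$. Some step with $|\xi|\le\nu^2$ therefore satisfies (19). After it, $|\chi|\le1/4-c\nu+O(\nu^2)\le1/4$, so the state is loaded.

*The start.* Take $G=-(\nu^{-3},1)$ and $d=-g$. Then $v=(1,1)/\sqrt2$, $p=(-1,1)/\sqrt2$, $\theta=1$ and $\tau=1+O(\nu^3)$. For small $\sigma$, (12) gives

$$\Lambda=\tfrac12(1-\sigma)^2(1+t\sigma)+O(\nu^3),\qquad\Gamma_1=\tfrac12(1-\sigma^2)+O(\nu^3).$$

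Hence

$$\Gamma_1-\Lambda=\tfrac12(1-\sigma)\big((2-t)\sigma+t\sigma^2\big)+O(\nu^3).$$

This is below $\nu^2$ at $\sigma=0$. It is above $\nu^2$ at $\sigma=\pm3\nu/\sqrt t$ when the sign makes $(2-t)\sigma\ge0$. So (19) holds for some $\xi=O(\nu)$, and the resulting state is loaded because $\chi'=O(\nu)$.

*The bounds.* All directions have $|\chi|\le1/3$, so none has a zero component. Now fix $\nu$, so that $\|g\|$, $\|G\|$ and the size are comparable. The steps outside the stall have bounded $\tau$ and $\Lambda$, and satisfy $\|G'\|\ge h=\|G\|/\sqrt{1+\tau^2}$. At the start of the stall, $\tau$, $w$ and $1/m$ are bounded. Parts 1 and 2 of Lemma 5.1 now give (18) and a suitable $\rho$.

**Case (b).** Again take $S=A^{-1/2}$ and $H=I$. Then $a=v$ and $P=I$, and every state is $K$-regular for a fixed $K$. When $\Lambda>0$ and $\theta'>0$, (13) gives

$$\tau'=\xi+\frac{\|e\|^2}{\Lambda},\qquad\theta'=\frac{\|e\|^2+\xi\Lambda}{\langle e,e\rangle}.\tag{20}$$

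Choose $\epsilon\in(0,1/2]$ with $t\ge(1+2\epsilon)\max\{1,\lambda_1,\lambda_2\}$. For a large $T$, fixed below, call a state loaded if $v$ has no zero component and

$$T/2\le\tau\le3T,\qquad(1+\epsilon)/t\le\theta\le2K.$$

Put $\bar\sigma=\min\{\delta,\epsilon/6\}$. Consider a step with $\sigma\in(\bar\sigma/2,\bar\sigma)$ and $\xi\ge6K/\epsilon$, from a state with $t\theta\ge1+\epsilon$. By (12) and the Cauchy–Schwarz inequality,

$$z=(1-\sigma)\theta\Big(1-\frac{\langle e,p\rangle}{\langle e,e\rangle}\Big),\qquad\frac{|\langle e,p\rangle|}{\langle e,e\rangle}\le\frac K\xi.$$

Thus $(1-\epsilon/3)\theta\le z\le2\theta$. The number $Y=tz$ therefore satisfies $Y\ge1+\epsilon/2$ and $t\theta\le(1+\epsilon/2)Y$. By (14) and (20), we get $\Lambda>0$, $\ \xi\le\tau'\le C\xi$, and

$$t\theta'-t\theta\ge1+2\epsilon+Y(Y-1)-(1+\tfrac\epsilon2)Y=\tfrac{3\epsilon}2+(Y-1)(Y-1-\tfrac\epsilon2)\ge\epsilon.$$

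Choose an integer $M$ with $(M\epsilon)^2\ge C_0\Pi$, and then $T\ge(12K/\epsilon)(2/\bar\sigma)^M$. From a loaded state we can take $M$ such steps. Afterwards $\tau\ge1$, and so $w\ge t\theta\ge M\epsilon$.

Now take $N$ steps from Lemma 5.1. By part 3, we can follow them by a step with $|\xi|\le1/4$ and $1/(2T)<\Lambda<1/T$. By (20), the new state satisfies the inequalities defining a loaded state if $T$ is large.

Every step was chosen from an open set on which $\Lambda>0$. There $\Lambda$ agrees with a rational function of $\xi$ that has cubic growth at infinity, by (12). If $v$ has no zero component, each component of $\Lambda v-e$ therefore has only finitely many zeros. We avoid these values at every step.

During the first $M$ steps, $\tau$, $\theta$ and $\Lambda$ stay bounded. Hence (18) and the size bound follow as in case (a).

Finally, when $d=-g$ we have $\theta=1$, and $\tau$ is the cotangent of the angle between $G$ and $AG$. Since $\lambda_1\ne\lambda_2$, this is continuous off the axes and tends to infinity near them. For large $T$, some such state is loaded.

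**Case (c).** Take $S=B=I$, $H=\operatorname{diag}(1/\kappa,1)$ and $P=uI$. Call a state loaded if, possibly after reflecting the second coordinate,

$$v=-(2,1)/\sqrt5,\qquad G_1>0,\qquad0\le G_2/G_1\le3,\qquad u/4\le\theta\le2u.$$

Such a state is $5$-regular, and

$$p=(1,-2)/\sqrt5,\qquad a=(0,-\sqrt5)+O(1/\kappa),\qquad\tau=(2+G_2/G_1)/5+O(1/\kappa).$$

Thus $h\asymp G_1$ and $w\asymp tu$, while $\Pi=1+tu$. Lemma 5.1 applies when $tu\ge t_0$.

Take $N$ steps from that lemma, and put $\epsilon=1/(tu)+4^{-N}$. On the interval in part 3, write $\Lambda=us$. Then

$$\frac{\sqrt5\,V'}{u\hat h}=-(2s+1,\ s-2)+O((1+s)\epsilon),$$

with a constant depending only on $\delta$. For large $t_0$ and $N_0$, the quantity $V_1'+2V_2'$ has opposite signs at $s=0$ and $s=10$. At one of its zeros we have $s=3/4+O(\epsilon)$ and

$$v'=-(2,-1)/\sqrt5,\qquad G_2'/G_1'=-2+O(\epsilon),\qquad\theta'=u(1+O(\epsilon)).$$

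Also $G_1'>0$, so this state is loaded.

Each step changes $G$ by $h(\tau-\xi)a$, and $a_1=O(1/\kappa)$ throughout. By part 1 of Lemma 5.1, the whole cycle changes $G_1$ by a factor $1+O(1/\kappa)$, and $|G_2|\le CG_1$ along it. Since

$$2R^2=G_1^2+G_2^2/\kappa,$$

the cycle multiplies the size by at least $e^{-C/\kappa}$. Together with part 2, this gives (18) uniformly in $\kappa$. All directions stay away from the axes.

It remains to start the cycle. If $u\le4$, the state with $g=(2,1)$ and $d=-g$ is loaded. If $u>4$, take $g=(1,y)$ with $1\le y\le3$, take $d=-g$, and use $\sigma=0$. Then $\theta'=u$ and

$$G'=(1,-1/y)+O(1/\kappa),\qquad V'=-\big(u+y^{-2},\ -(u-1)/y\big)+O(u/\kappa).$$

For large $\kappa$, the ratio $|V_1'/V_2'|$ is below $2$ at $y=1$ and above $2$ at $y=3$. An intermediate value of $y$ gives a loaded state, with the same estimates as above. □

**Theorem 5.3.** *Let $\delta_1<1/2$, and let $\Phi(r)\to\infty$ as $r\to0$. In each of the cases (a)–(c) there are constants $c,C,R_*>0$ with the following property. Whenever $0<\sqrt{\mu E_0}\le R_*$, there is an infinite DPRP run of Algorithm 1 with $f(x_0)=E_0$ that satisfies the strong Wolfe conditions, never restarts, and has*

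$$N(\varepsilon)\ge c\kappa\,I\big(C\sqrt{\mu\varepsilon},\sqrt{\mu E_0}\big)\qquad\text{for }0<\varepsilon<E_0/C^2.\tag{21}$$

*The constants may depend on $A$ in cases (a) and (b). In case (c) they are independent of $\kappa$.*

*Proof.* Scale the starting state of Lemma 5.2 so that $f(x_0)=E_0$, and concatenate cycles from that lemma. Let $R_j$ be the size at the beginning of cycle $j$. Then $R_0\ge\rho\sqrt{\mu E_0}$ and $\rho R_j\le R_{j+1}\le R_j$.

For cycle $j$, take $N$ to be the largest integer $n_j$ with

$$2C_2^{n_j+3}<\Phi(C_2R_j).$$

If $R_*$ is small, then $n_j\ge N_0$ and $n_j\ge c\Psi(C_2R_j)$. Throughout the cycle, (18) gives

$$b_k\le\frac{\|y_{k-1}\|\|d_{k-1}\|}{\|g_{k-1}\|^2}\le2C_2^{n_j+3}<\Phi(C_2R_j)\le\Phi(\|g_{k-1}\|).$$

The same argument covers the initial step. So the restart test is never met. No direction has a zero component, so $Q_k=Q$ for $k\ge1$. The sequence is therefore a run of Algorithm 1.

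Let $J$ be the first index with $R_J\le\sqrt{\mu\varepsilon}/\rho$. If there is none, then $N(\varepsilon)=\infty$. Otherwise $f>\varepsilon$ throughout the cycles $j<J$. Since $\Psi$ is nonincreasing,

$$I(C_2R_{j+1}/\rho,\ C_2R_j/\rho)\le\log(1/\rho)\,\Psi(C_2R_j).$$

Summing over $j<J$ yields

$$N(\varepsilon)\ge\sum_{j<J}n_j\ge\frac{c}{\log(1/\rho)}\,I\big(C_2\rho^{-2}\sqrt{\mu\varepsilon},\ \sqrt{\mu E_0}\big).$$

In case (c), $\log(1/\rho)=C_2/\kappa$. In the other cases $\kappa$ is absorbed into the constant. This proves (21). □

**Corollary 5.4.** *Let $4t\ell>1$ and $\delta_1<1/2$, and consider DPRP with the Wolfe line search.*

1. *All runs on all smooth strongly convex functions converge R-linearly if and only if $\Phi$ is bounded.*
2. *Let $\Phi(r)=\eta/r^2$, as in [10]. Every infinite run on a smooth strongly convex function satisfies $\|x_k-x^*\|\le e^{-c\sqrt k}$ for large $k$. In each of the cases (a)–(c), some strong Wolfe run satisfies*
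$$e^{-C\sqrt k}\le\|x_k-x^*\|\le e^{-c\sqrt k}\qquad\text{for all large }k.$$
*Here the constants depend on the problem.*
3. *Let $\Phi(r)=\eta/r^2$ and $tu\ge t_0$. For $\kappa\ge\kappa_0$, the worst-case value of $\limsup_{\varepsilon\to0}N(\varepsilon)/\log^2(1/\varepsilon)$ is $\Theta(\kappa)$. On smooth convex functions with $L\le1$ and $\Delta\le1$, the worst-case value of $N(\varepsilon)$ is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Fix $R>0$ and let $r\to0$. The ratio $I(r,R)/\log(1/r)$ stays bounded if $\Phi$ is bounded, and tends to infinity otherwise. Part 1 follows from (9) and (21), because case (a) is available for all parameters.

For $\Phi(r)=\eta/r^2$ we have $I(r,R)\sim\log^2(1/r)$. Part 2 follows from (9) and (21), since $N(E_k)=k$ and $E_k\asymp\|x_k-x^*\|^2$. The same two bounds give the first assertion of part 3, using case (c).

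For the second assertion, Theorem 3.3 gives the upper bound. For the lower bound, use case (c) with $\mu=1/(u\kappa)=8C^2\varepsilon$ and $E_0=\mu/2$, where $C$ is the constant in (21). Then $L=1/u\le1$ and $\Delta=1$. For small $\varepsilon$, (21) gives

$$N(\varepsilon)\ge c\kappa\,I(\mu/\sqrt8,\ \mu/\sqrt2)\ge c\,\varepsilon^{-1}\log(1/\varepsilon).\qquad\square$$

**Remark 5.5.** If $t>1$ and $\ell<u$, case (b) includes matrices arbitrarily close to the identity. There $-Q_kg_k$ is the Newton direction for every $k\ge1$, so the loss of linear convergence is due to the momentum term. Under Supposition 2.4, the condition $tu\ge t_0$ holds automatically when $u/\ell\ge4t_0$. We do not know whether the factor $\kappa$ is sharp for smaller $tu$. The examples select their steps among those allowed by the strong Wolfe conditions, and they do not show how often a particular line search code stalls.
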